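\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathrm{T}}

\begin{document}

\title{A Short Proof of the Error Bound for Deep Unfolded\\
Periodic Sketched ISTA via Entrywise Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the error bound of Tokumura,
Nakai-Kasai, and Wadayama for DU-PSISTA (Deep Unfolded-Periodic Sketched
Iterative Shrinkage-Thresholding Algorithm). The proof rests on one
scalar fact: if a number is perturbed by no more than the threshold,
soft thresholding returns a value between zero and that number. A single
induction then bounds every entry of the error. The argument needs no
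preliminary analysis of the support, no subgradients, and no summation
of noise terms. It gives a stronger inequality under a weaker threshold
condition, and it covers all nonnegative step sizes, including those for
which the original derivation is incomplete. Support inclusion and the
contracting, support-restricted form of the bound follow as corollaries.
An exact example shows that the latter form requires a step size
condition.
\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{ecovery} of a sparse vector from few linear measurements
is a basic task in imaging and wireless communications. ISTA (Iterative
Shrinkage-Thresholding Algorithm) \cite{ddd} is a standard solver for
it, and deep unfolding accelerates the solver by learning its parameters
from data, as in LISTA (Learned ISTA) \cite{gl}. To lower the cost per
iteration, Tokumura et al.\ \cite{tnw} introduced DU-PSISTA, which
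computes the full gradient once per period and a sketched gradient at
the other iterations. Their main theoretical result
\cite[Theorem~1]{tnw} bounds the distance from each iterate to the true
signal.

The proof in \cite{tnw}, the only one that we know of, adapts the
analysis of LISTA by Chen et al.\ \cite{chen}; see \cite{alista} for an
extension of that analysis and \cite{mn} for a recent exposition. It
first shows by induction that the iterates stay on the true support. It
then derives an error recursion on the support with subgradients,
unrolls it, and sums the contributions of the two types of updates. The
last stage needs certain matrix norms to be at most one, which does not
follow from the stated assumptions.

In this paper, we replace these stages by an entrywise comparison. The
underlying property of soft thresholding is classical: it gives the
uniform shrinkage condition in Donoho's work on de-noising
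\cite{donoho}. Separating one entry from the interference of the others
is also customary in coherence analyses \cite{maleki,jjl,chen}. The
closest earlier use of these ideas is by Wu et al.\ \cite{wu}, who
showed that LISTA with normalized weights underestimates the magnitudes
of the true entries. With an arbitrary step size an entry can overshoot.
Our observation is that the shrinkage property still controls it, and
that this alone proves the theorem.

Our contributions are the following:
\begin{itemize}
\item We prove \cite[Theorem~1]{tnw} in a stronger, entrywise form.
Lemma~\ref{lem} and the Appendix are the whole proof.
\item We weaken the threshold condition so that it involves only inner
products of distinct columns. This matters because the condition as
printed in \cite{tnw} keeps all iterates at zero.
\item We recover the support-restricted bound derived in the appendix of
\cite{tnw}, state the step size condition that it uses, and show that
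this condition cannot be omitted in our setting.
\end{itemize}

Section~\ref{sec:pre} recalls the algorithm, and Section~\ref{sec:app}
explains the approach. Section~\ref{sec:conv} states the theorem and its
corollaries. Section~\ref{sec:num} gives examples, and
Section~\ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}

\subsection{Observation Model}
We observe $\bm y=\bm A\bm x^\star+\bm w$, where
$\bm A\in\mathbb R^{m\times n}$ with $m<n$, the signal $\bm x^\star$ has
support $\Omega$, and $\bm w$ is noise. We write $\|\cdot\|$ for the
Euclidean norm of a vector and the spectral norm of a matrix. For
$\lambda\ge0$, soft thresholding is
\[
S_\lambda(z)=\operatorname{sign}(z)\max\{|z|-\lambda,0\},
\]
and it acts on vectors entry by entry.

\subsection{DU-PSISTA}
Fix a sketching matrix $\bm S\in\mathbb R^{l\times m}$, a period $P$,
step sizes $\eta_t\ge0$, and thresholds $\lambda_t\ge0$ for
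$1\le t\le T$. Iteration $t$ is called \emph{original} if $P$ divides
$t-1$, and \emph{sketched} otherwise. Put
\[
(\bm A_t,\tilde{\bm A}_t,\bm y_t)=
\begin{cases}
(\bm A,\bm A,\bm y), & t\text{ original},\\
(\bm{SA},\bm S^\T\bm{SA},\bm{Sy}), & t\text{ sketched}.
\end{cases}
\]
The algorithm starts from $\bm x^{(1)}=\bm0$ and computes
\[
\bm x^{(t+1)}=S_{\lambda_t}\bigl(\bm x^{(t)}
-\eta_t\bm A_t^\T(\bm A_t\bm x^{(t)}-\bm y_t)\bigr).
\]
In terms of
\[
\bm e^{(t)}=\bm x^{(t)}-\bm x^\star,\qquad
\bm W_t=\bm I-\eta_t\bm A_t^\T\bm A_t,
\]
the update reads
\begin{equation}
\bm x^{(t+1)}=S_{\lambda_t}\bigl(\bm x^\star+\bm W_t\bm e^{(t)}
+\eta_t\tilde{\bm A}_t^\T\bm w\bigr).
\label{eq:update}
\end{equation}

\section{Proposed Approach}
\label{sec:app}

\subsection{Limitation of the Additive Recursion}
The analysis in \cite{tnw} treats the noise and the threshold as two
sources of error. It arrives at a recursion
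$\|\bm e^{(t+1)}\|\le\rho_t\|\bm e^{(t)}\|+b_t$, where $\rho_t$ is the
norm of $\bm W_t$ restricted to $\Omega$ and $b_t$ collects the two
errors. Unrolling produces $\sum_k b_k\rho_{k+1}\cdots\rho_t$, which is
then replaced by $\sum_k b_k$. This is valid when the factors are at
most one, but fails for large step sizes.

\subsection{Entrywise Shrinkage}
We instead let the threshold absorb both the noise and the interference
from the other entries, so that no additive term arises. The tool is the
following form of the shrinkage property in \cite{donoho}.

\begin{lemma}
\label{lem}
If $|r|\le\lambda$, then $S_\lambda(u+r)$ lies in the closed interval
with endpoints $0$ and $u$.
\end{lemma}
\begin{proof}
If the value is positive, it equals $u+r-\lambda\le u$. If it is
negative, it equals $u+r+\lambda\ge u$.
\end{proof}

\section{Convergence Analysis}
\label{sec:conv}
This section lists the assumptions, numbered as in \cite{tnw}, and then
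states the results. Theorem~\ref{thm} is proved in the Appendix.

\begin{definition}
With $\bm A_{t,i}$ denoting the $i$-th column of $\bm A_t$, let
\[
\mu_t=\max_{i\ne j}|\bm A_{t,i}^\T\bm A_{t,j}|,\qquad
C_t=\max_{i,j}|\tilde A_{t,ij}|.
\]
The value of $C_t$ is written $C$ at original iterations and $D$ at
sketched iterations.
\end{definition}

\begin{assumption}
\label{as:signal}
$\|\bm x^\star\|_0\le s$ for an integer $s\ge1$, and
$\|\bm w\|_1\le\epsilon_w$.
\end{assumption}

\begin{assumption}
\label{as:rip}
There is $\delta_{2s}\in(0,1)$ such that
$\bigl|\|\bm A_t\bm v\|^2-\|\bm v\|^2\bigr|\le\delta_{2s}\|\bm v\|^2$
for every $t$ and every $2s$-sparse $\bm v$.
\end{assumption}

\begin{assumption}
\label{as:thr}
For every $t$,
\[
\lambda_t\ge\eta_t\bigl(\mu_t\|\bm e^{(t)}\|_1+C_t\epsilon_w\bigr).
\]
\end{assumption}

\begin{assumption}
\label{as:sum}
The constants $\tilde\eta_C,\tilde\eta_D,\tilde\lambda>0$ satisfy
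\[
\sum_{t\ \mathrm{original}}\eta_t\le\tilde\eta_C,\quad
\sum_{t\ \mathrm{sketched}}\eta_t\le\tilde\eta_D,\quad
\sum_{t=1}^T\lambda_t\le\tilde\lambda.
\]
\end{assumption}

The hypotheses of \cite{tnw} imply these. There, Assumption~\ref{as:rip}
also asks for a Johnson--Lindenstrauss property of $\bm S$, and
Assumption~\ref{as:thr} has
$\bar\mu_t=\max_{i,j}|\bm A_{t,i}^\T\bm A_{t,j}|\ge\mu_t$ in place of
$\mu_t$.\footnote{In \cite{tnw}, the threshold condition is imposed for
all $i\notin\Omega$, although it does not involve $i$. Such an index
exists, since otherwise $s\ge n$ and Assumption~\ref{as:rip} would make
$\bm A$ injective.}
We abbreviate the additive constant of the bound by
\[
E=\sqrt s\,\epsilon_w(\tilde\eta_CC+\tilde\eta_DD)
+\sqrt s\,\tilde\lambda .
\]

\begin{theorem}
\label{thm}
Under Assumptions~\ref{as:signal} and~\ref{as:thr}, for all $i$ and all
$1\le t\le T$,
\begin{equation}
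|x_i^{(t+1)}-x_i^\star|\le
\Bigl(\prod_{k=1}^t\|\bm W_k\|\Bigr)|x_i^\star|.
\label{eq:entry}
\end{equation}
In particular, with the constants of Assumption~\ref{as:sum},
\begin{equation}
\|\bm x^{(t+1)}-\bm x^\star\|<
\Bigl(\prod_{k=1}^t\|\bm W_k\|\Bigr)\|\bm x^{(1)}-\bm x^\star\|+E.
\label{eq:main}
\end{equation}
\end{theorem}

Inequality \eqref{eq:main} is the conclusion of \cite[Theorem~1]{tnw}.
It does not by itself express a contraction, because $\bm W_k$ fixes the
nontrivial kernel of $\bm A$ and hence $\|\bm W_k\|\ge1$. Contraction
takes place on the support. Let $\rho_t$ be the spectral norm of the
$\Omega\times\Omega$ submatrix of $\bm W_t$, with $\rho_t=0$ if $\Omega$
is empty. The next corollary recovers the restricted estimate in the
appendix of \cite{tnw}. We obtain the same recursion as there, using the
elementary bound of \cite[Lemma~1]{jjl} in place of subgradients.

\begin{corollary}
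\label{cor:res}
Under Assumptions~\ref{as:signal}, \ref{as:thr}, and~\ref{as:sum}, every
iterate is supported in $\Omega$. If also $\rho_k\le1$ for
$2\le k\le t$, then
\begin{equation}
\|\bm e^{(t+1)}\|\le\Bigl(\prod_{k=1}^t\rho_k\Bigr)\|\bm e^{(1)}\|+E.
\label{eq:res}
\end{equation}
\end{corollary}
\begin{proof}
The first claim is \eqref{eq:entry} with $x_i^\star=0$. By
\eqref{eq:update} and $|S_\lambda(z)-z|\le\lambda$, the vectors
$\bm e^{(k+1)}$ and $\bm W_k\bm e^{(k)}$ differ by at most
$\lambda_k+\eta_kC_k\epsilon_w$ in each entry. Taking norms on $\Omega$
gives
\[
\|\bm e^{(k+1)}\|\le\rho_k\|\bm e^{(k)}\|
+\sqrt s\,(\lambda_k+\eta_kC_k\epsilon_w).
\]
The additive terms sum to at most $E$, and the later factors
$\rho_k\le1$ do not enlarge them.
\end{proof}

\begin{corollary}
\label{cor:lin}
Suppose that Assumptions~\ref{as:signal}--\ref{as:sum} hold and that
$0<\eta_k<2/(1+\delta_{2s})$ for all $k\le T$. Then
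\[
q=\max_{k\le T}\bigl(|1-\eta_k|+\eta_k\delta_{2s}\bigr)<1,
\]
and $\|\bm e^{(t+1)}\|\le q^t\|\bm x^\star\|+E$ for $1\le t\le T$.
\end{corollary}
\begin{proof}
The $k$-th term in the maximum is the larger of
$1-\eta_k(1-\delta_{2s})$ and $\eta_k(1+\delta_{2s})-1$, so $q<1$. The
$\Omega\times\Omega$ submatrix of $\bm A_k^\T\bm A_k$ has its
eigenvalues in $[1-\delta_{2s},1+\delta_{2s}]$. Hence $\rho_k\le q$, and
\eqref{eq:res} applies.
\end{proof}

\begin{remark}
\label{rem}
With $\bar\mu_t$ in Assumption~\ref{as:thr}, exactly as printed in
\cite{tnw}, there is a still shorter proof of \eqref{eq:main}. If
$\bm x^{(t)}=\bm0$, the vector to be thresholded is
$\eta_t(\bm A_t^\T\bm A_t\bm x^\star+\tilde{\bm A}_t^\T\bm w)$. Its
entries have magnitude at most
$\eta_t(\bar\mu_t\|\bm x^\star\|_1+C_t\epsilon_w)\le\lambda_t$, so
$\bm x^{(t+1)}=\bm0$. The error norm is therefore always
$\|\bm x^\star\|$, and \eqref{eq:main} follows from $\|\bm W_k\|\ge1$
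and $E>0$. We exclude $i=j$ from $\mu_t$, as in the usual definition of
coherence, so that Theorem~\ref{thm} also covers iterates that move.
\end{remark}

\section{Numerical Examples}
\label{sec:num}

\subsection{Settings}
The following computations are exact. Take $P=1$, so that the sketch is
not used, and let
\[
\bm A=\frac1{\sqrt3}
\begin{pmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}.
\]
Let $\bm x^\star=(3,0,0,0)^\T$, $s=1$, and $\epsilon_w=0$. The columns
are unit vectors with pairwise inner products $-1/3$, so
$\mu_t=\delta_2=1/3$ and $\rho_t=|1-\eta_t|$. We choose $\lambda_t$ with
equality in Assumption~\ref{as:thr} and set
$\tilde\lambda=\sum_t\lambda_t$, so that $E=\tilde\lambda$. If
$\bm x^{(t)}=(3-h,0,0,0)^\T$ with $0\le h\le3$, then
$\lambda_t=\eta_th/3$ and
\[
\bm x^{(t+1)}=(3-h+2\eta_th/3,\,0,\,0,\,0)^\T .
\]

\subsection{Effect of the Step Size}
For $\eta_t=1$, the error norms are $3,1,1/3,\ldots$. Our assumptions
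thus allow linear convergence to $\bm x^\star$, in contrast to
Remark~\ref{rem}. When $T=1$, both sides of \eqref{eq:res} equal $1$, so
that inequality cannot be made strict.

For $T=2$ and $(\eta_1,\eta_2)=(1,9)$, we have
$(\lambda_1,\lambda_2)=(1,3)$ and $\bm x^{(3)}=(8,0,0,0)^\T$. The error
norm is $5$, whereas the right-hand side of \eqref{eq:res} is $4$
because $\rho_1=0$. Hence the condition on $\rho_k$ cannot be removed
from Corollary~\ref{cor:res}. Theorem~\ref{thm} still applies, with
$\|\bm W_1\|=1$ and $\|\bm W_2\|=11$.

\section{Conclusions}
\label{sec:con}
We derived the error bound of DU-PSISTA from one scalar property of soft
thresholding and one induction. The bound holds entry by entry, without
its additive constant, without restricted isometry, and for all
nonnegative step sizes. A step size condition enters only when the full
matrix norms are replaced by their restrictions to the support.

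\appendix[Proof of Theorem~\ref{thm}]

Fix $i$. By \eqref{eq:update}, $x_i^{(t+1)}=S_{\lambda_t}(u+r)$ with
\begin{align*}
u&=x_i^\star+W_{t,ii}\,e_i^{(t)},\\
r&=\sum_{j\ne i}W_{t,ij}\,e_j^{(t)}+\eta_t(\tilde{\bm A}_t^\T\bm w)_i .
\end{align*}
Since $|W_{t,ij}|\le\eta_t\mu_t$ for $j\ne i$,
Assumptions~\ref{as:signal} and~\ref{as:thr} give
\[
|r|\le\eta_t\bigl(\mu_t\|\bm e^{(t)}\|_1+C_t\epsilon_w\bigr)\le\lambda_t .
\]
By Lemma~\ref{lem}, $x_i^{(t+1)}$ lies between $0$ and $u$. Its distance
from $x_i^\star$ is at most that of the farther endpoint, so
\begin{equation}
|e_i^{(t+1)}|\le\max\bigl\{|x_i^\star|,\ |W_{t,ii}|\,|e_i^{(t)}|\bigr\}.
\label{eq:max}
\end{equation}

We have $|W_{t,ii}|\le\|\bm W_t\|$. Also $\|\bm W_k\|\ge1$ for every
$k$, because $\bm W_k$ fixes $\ker\bm A$, which is nontrivial as $m<n$.
Thus, if $|e_i^{(t)}|\le(\prod_{k<t}\|\bm W_k\|)|x_i^\star|$, both terms
of the maximum in \eqref{eq:max} are at most
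$(\prod_{k\le t}\|\bm W_k\|)|x_i^\star|$. Since
$|e_i^{(1)}|=|x_i^\star|$, induction proves \eqref{eq:entry}. Taking
Euclidean norms and using $E\ge\sqrt s\,\tilde\lambda>0$ gives
\eqref{eq:main}. \hfill$\square$

\end{document}
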